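# A Square-Root Law for Communication in Distributed Training with Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-parallel training is often limited by the network. Gradient sparsification, local steps and pipelining are the usual remedies, but it is not known how much they can achieve together. In this paper we determine, up to logarithmic factors, the optimal wall-clock time for finding a stationary point of a non-convex objective with smooth per-example losses. The result holds on every bounded-degree or complete network and for every level of data heterogeneity. Let $h$ be the time of one stochastic gradient and $\kappa$ the time of one model-sized message. When the workers share a data distribution, communication costs only $\sqrt{h\kappa}$ per descent step rather than $\kappa$, and a ring is as fast as a complete network after a one-off start-up. When the distributions differ, the topology enters through the product of the heterogeneity and the mean distance between workers. We attain this time with a pipelined method in which gradient estimates improve as distant workers respond. We prove a matching lower bound for all randomized algorithms and all encodings, already in polylogarithmic dimension. As a corollary we obtain the optimal number of communication rounds up to a constant, closing a gap left by Patel et al.

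## 1 INTRODUCTION

Large models are commonly trained by $P$ workers that compute stochastic gradients in parallel and exchange vectors of dimension $d$. The exchange can take much longer than the computation. On the system level, this cost is hidden by overlapping the two. On the algorithmic level, it is reduced by compressing the vectors or by sending them less often. LAGS-SGD of Shi et al. [1] combines overlap with layer-wise Top-$k$ sparsification, and tunes its compression ratios to the communication-to-computation ratio. Behind such designs lies a basic question: *what is the shortest training time that any method can achieve on a given cluster?*

Recent answers are pessimistic. Finding a point with gradient norm at most $\varepsilon$ takes about $T=L\Delta/\varepsilon^2$ descent steps, where $L$ is the smoothness constant and $\Delta$ is the initial gap. Tyurin [2] showed that methods based on random sparsification must pay for about one full transfer per step, or else do little better than a single worker. That result assumes only that the gradient noise has bounded variance. In training, however, the noise comes from examples, and the loss of one example can be differentiated at several points. We show that when these losses are smooth the answer has a different form, and we determine it.

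Let one stochastic gradient take time $h$. Let $\alpha$ be the latency of a link, $\tau$ the time per bit, and $\kappa=\alpha+\tau d$. Let $\bar D$ and $D$ be the mean distance and the diameter of the network. Finally, let $\sigma^2$ be the gradient variance, $B=\max\{1,\sigma^2/\varepsilon^2\}$, and $\delta$ the second-order heterogeneity of the data. For $T\gtrsim\sqrt B$ and at least polylogarithmic $d$, the optimal time is, up to logarithmic factors,

$$
Th\left(\sqrt{\min\Big\{B,\,1+\frac{\kappa}{h}\Big\}}+\frac{\sqrt B}{P}\right)+\frac{\delta\Delta}{\varepsilon^2}\big(\kappa+\alpha\bar D\big)+\kappa+\alpha D. \tag{1}
$$

Our contributions are the following.

- We propose pipelined gradient correction (PGC-SGD), which attains (1) on bounded-degree and complete networks (Theorem 2). For $\delta=0$ the diameter is paid only once, and no spectral gap appears.
- We prove that (1) is a lower bound on every connected network, up to a factor $\log P$ in the term with $\bar D$ (Theorem 3). The bound covers arbitrary compression, error feedback, local steps and asynchrony. Its first term holds even if all workers store the same finite data set.
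- We determine, up to an absolute constant, the number of rounds needed with $K$ local gradients per round (Corollary 2). Earlier upper and lower bounds [3] differed by a factor $\sqrt K$ in one term.

Section 2 reviews earlier results and Section 3 defines the model. Section 4 presents the algorithm and its convergence analysis, and Section 5 implements it on a network. Section 6 proves optimality, and Section 7 concludes.

## 2 RELATED WORK

For compressed communication, lower bounds on rounds or time were proved in [2, 4, 5]. They concern zero-respecting algorithms with particular compressors. Begunov and Tyurin [6] bypassed the bound of [2] when the Hessian varies slowly, an assumption that we do not need. Bounds for arbitrary encodings go back to Tsitsiklis and Luo [7], whose lower bound grows only logarithmically in $1/\varepsilon$.

For smooth losses, the closest work is by Murata and Suzuki [8] and Patel et al. [3]. They let one worker take variance-reduced local steps between global synchronizations. With $K$ gradients per round, the round bound of [3] contains $T/\sqrt K$, while their lower bound, for zero-respecting algorithms, contains $T/K$. Taking $K\approx\kappa/h$ in their method already gives a cost of $\sqrt{h\kappa}$ per step when a *global* synchronization takes time $\kappa$. We show that this cost is unavoidable, and that it can be attained when $\kappa$ is the time of a *single hop*.

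Decentralized bounds are usually stated through the diameter or the spectral gap [9]. Variance reduction can make the sample complexity independent of the topology [10], but that method communicates in every iteration. Our algorithm builds on recursive gradient estimators [11, 12] and on the local steps of [3, 8]. It also uses delayed corrections [13], relaying along a spanning tree [14] and modular arithmetic [15].

Our lower bound follows the idea of a chain of hidden directions [16], stretched to trade curvature for noise as in [17]. Spreading a direction over all components to keep each one smooth appears in [18]. Multi-scale hard functions in low dimension were built for serial oracle complexity in [19, 20]. We need a different function, in which every link forces the workers to aggregate $\Omega(d)$ fresh bits.

## 3 PRELIMINARIES

We consider $P\ge2$ workers that start from $x=0$ and minimize

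$$
f(x)=\frac1P\sum_{p=1}^P f_p(x),\qquad f_p(x)=\mathbb E_{\xi\sim\mathcal D_p}F(x;\xi),\qquad x\in\mathbb R^d .
$$

A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$, where $\|\cdot\|$ is the $\ell_2$-norm.

**Computation.** In one *call*, worker $p$ chooses $x$ and an example $\xi$, either freshly drawn from $\mathcal D_p$ or used before. It receives $\nabla F(x;\xi)$ after time $h$. Each worker runs one call at a time. All other local computation is free.

**Communication.** The workers are the vertices of a connected graph with diameter $D$ and mean distance $\bar D=P^{-2}\sum_{p,q}\operatorname{dist}(p,q)$. At every multiple of $\tau$, each worker may send one bit to one neighbor and listen to one neighbor. The bit arrives after time $\alpha\ge\tau$, and silence is read as $0$. Communication overlaps freely with computation.

**Algorithms.** Each worker acts by an arbitrary measurable rule of its own history, the parameters and shared randomness. A designated worker outputs a point at a fixed deadline. Methods such as [1] release layers during backpropagation; our lower bound applies to them with $h$ equal to the time of the forward pass.

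## 4 PIPELINED GRADIENT CORRECTION

### 4.1 Algorithm

Worker 1, the *leader*, updates the model. In round $k$ it broadcasts a copy $z_k$ of its iterate, called an *anchor*, with $z_0=0$. On receiving $z_k$, worker $p$ computes two averages, each over $b$ fresh examples:

$$
X_{p,k}=\frac1b\sum_\xi\nabla F(z_k;\xi),\qquad Y_{p,k}=\frac1b\sum_\xi\big(\nabla F(z_k;\xi)-\nabla F(z_{k-1};\xi)\big).
$$

These results can reach the leader after a delay of $a_p$ rounds, with $a_1=0$. Let $V_a=\{p:a_p\le a\}$. For a window length $W\ge\max_pa_p$ and a round $m\ge2W$, the leader estimates $\nabla f(z_m)$ by

$$
G_m=\frac1W\sum_{k=m-2W+1}^{m-W}\Bigg(\frac1P\sum_{p=1}^PX_{p,k}+\sum_{i=k+1}^{m}\frac1{|V_{m-i}|}\sum_{p\in V_{m-i}}Y_{p,i}\Bigg). \tag{2}
$$

A recent increment of the gradient is thus estimated by nearby workers only, and its estimate improves as it ages. The weights are deterministic, so $G_m$ is a sum of one vector per worker and can be aggregated inside the network.

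**Algorithm 1** PGC-SGD at the leader

**Input:** batch size $b$, block length $b'\le b$, window $W$, step length $\gamma$, number of steps $N$

1. Set $x=0$. For $m=1,2,\dots$, repeat lines 2 to 4.
2. Broadcast $z_m\approx x$ and compute $X_{1,m}$ and $Y_{1,m}$.
3. If $m<2W$, go to the next round. Otherwise obtain $\tilde G_m\approx G_m$.
4. For $j=0,\dots,b-1$:
   - If $b'$ divides $j$, set $u$ to the average of $\nabla F(x;\xi)-\nabla F(z_m;\xi)$ over $b'$ fresh examples.
   - Set $g=\tilde G_m+u$ and $x^+=x-\gamma g/\|g\|$, with $x^+=x$ if $g=0$.
   - With one fresh $\xi$, add $\nabla F(x^+;\xi)-\nabla F(x;\xi)$ to $u$. Set $x=x^+$.
5. After $N$ steps in total, stop and output the starting point of a uniformly random step.

### 4.2 Convergence Analysis

#### 4.2.1 Notations and Assumptions

**Assumption 1.** We have $f(0)-\inf f\le\Delta$. For all $p$, $x$ and $y$, with $\xi\sim\mathcal D_p$,

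$$
\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le L^2\|x-y\|^2,\qquad \mathbb E\|\nabla F(x;\xi)-\nabla f_p(x)\|^2\le\sigma^2,
$$

and $\mathbb E\nabla F(x;\xi)=\nabla f_p(x)$. The map $\nabla f_p-\nabla f$ is $\delta$-Lipschitz, where $0\le\delta\le2L$.

The last condition always holds with $\delta=2L$, and identical distributions give $\delta=0$.

In parameter choices, lemmas and proofs we replace $F(x;\xi)$ by $L\varepsilon^{-2}F(\varepsilon x/L;\xi)$. Then $L=\varepsilon=1$, $\Delta=T$, $\sigma^2\le B$ and $\delta\le2$. Theorems are stated in the original units, and $O$, $\Omega$, $\Theta$ hide absolute constants.

Let $\bar a$ and $a_{\max}$ be the mean and the maximum of the delays, and let

$$
H=\sum_{a=0}^{a_{\max}}\frac1{|V_a|}\ \ge\ \max\Big\{1,\frac{a_{\max}+1}P\Big\}.
$$

For absolute constants $C_1\ll C_2\ll C_3$, we set

$$
W=a_{\max}+\Big\lceil\frac{C_1B}{bP}\Big\rceil,\qquad b'=\min\{b,\lceil C_2BH\rceil\},
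$$

$$
\frac1\gamma=C_3\Big(\sqrt{b'H}+\frac{\sqrt B}P+\delta b(1+\bar a)\Big),\qquad N=\Big\lceil\frac{10T}\gamma\Big\rceil .
$$

The leader moves at most $r=b\gamma$ per round. To allow finite precision, we require only that at the start of round $m$,

$$
\|z_m-x\|\le r,\qquad\|\tilde G_m-\nabla f(z_m)\|\le3\|G_m-\nabla f(z_m)\|+\tfrac1{100}. \tag{3}
$$

#### 4.2.2 Main Results

**Lemma 1.** *Let $v=\min\{9r^2,4B\}/b$. For $m\ge2W$,*

$$
\mathbb E\|G_m-\nabla f(z_m)\|\le\frac1{\sqrt{C_1}}+\sqrt{v\Big(3H+\frac{2C_1B}{bP^2}\Big)}+6\delta r\bar a .
$$

*Proof.* If we replace $X_{p,k}$ by $\nabla f_p(z_k)$ and $Y_{p,i}$ by $\nabla f(z_i)-\nabla f(z_{i-1})$, then (2) telescopes to $\nabla f(z_m)$. The error therefore consists of the noise in $X$, the noise in $Y$, and a bias.

The anchor $z_k$ is determined by the examples attached to earlier anchors and to earlier local steps. Hence the noise terms are martingale differences in $k$, conditionally independent across workers. The noise in $X$ has second moment at most $B/(bPW)\le1/C_1$.

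Since $\|z_i-z_{i-1}\|\le3r$, each $Y_{p,i}$ has conditional variance at most $v$. The average with index $i$ has total weight at most one in (2). So the noise in $Y$ has second moment at most

$$
v\sum_{a=0}^{2W-1}\frac1{|V_a|}\le v\Big(H+\frac{2W}P\Big)\le v\Big(3H+\frac{2C_1B}{bP^2}\Big).
$$

For the bias, fix $i$ and let $e_p$ be the increment of $\nabla f_p-\nabla f$ from $z_{i-1}$ to $z_i$. Then $\|e_p\|\le3\delta r$ and $\sum_pe_p=0$. The average of the $e_p$ over a set $V$ thus has norm at most

$$
3\delta r\min\Big\{1,\frac{P-|V|}{|V|}\Big\}\le6\delta r\Big(1-\frac{|V|}P\Big).
$$

Finally, $\sum_{a\ge0}(1-|V_a|/P)=\bar a$. ∎

**Corollary 1.** *At every step, $\mathbb E\|g-\nabla f(x)\|\le1/20$.*

*Proof.* During round $m$ we have $\|x-z_m\|\le2r$. Within a block, $u-(\nabla f_1(x)-\nabla f_1(z_m))$ is a martingale whose second moment is at most

$$
v'=\frac{4\min\{r^2,B\}}{b'}+b'\gamma^2 .
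$$

Replacing $f_1$ by $f$ in this difference costs at most $2\delta r$.

If $b'=b$, then $v'\le5b\gamma^2\le5/C_3^2$ and

$$
v\Big(H+\frac B{bP^2}\Big)\le9\gamma^2\Big(bH+\frac B{P^2}\Big)\le\frac9{C_3^2}.
$$

If $b'<b$, then $b>b'\ge C_2BH$. Hence $v'\le4/C_2+1/C_3^2$, and the left side of the last display is at most $8/C_2$.

In both cases $\delta r(1+\bar a)\le1/C_3$. The claim follows from Lemma 1 and (3) when $C_1$, $C_2$ and $C_3$ are chosen large, in this order. ∎

**Theorem 1.** *Suppose that Assumption 1 and (3) hold, and that $T\ge\sqrt B$. Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $3/4$. Its number of rounds is*

$$
O\left(\frac Tb\Big(\sqrt{H\min\{b,BH\}}+\frac{\sqrt B}P\Big)+\frac{\delta\Delta}{\varepsilon^2}(1+\bar a)+1+a_{\max}\right),
$$

*and each worker makes at most $9b$ calls per round.*

*Proof.* For $g\neq 0$ we have $\langle\nabla f(x),g/\|g\|\rangle\ge\|\nabla f(x)\|-2\|g-\nabla f(x)\|$. Smoothness gives

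$$
f(x^+)\le f(x)-\gamma\|\nabla f(x)\|+2\gamma\|g-\nabla f(x)\|+\gamma^2/2,
$$

which also holds when $g=0$. Sum over the $N$ steps and apply Corollary 1. The expected gradient norm of the output is at most

$$
\frac T{\gamma N}+\frac1{10}+\frac\gamma2\le\frac14 .
$$

Markov's inequality gives the success probability.

There are at most $2W+\lceil N/b\rceil$ rounds, and $B\le T\sqrt B$ gives the stated bound. In each round, $X$ and $Y$ take $3b$ calls. The leader uses at most $4b$ more for resets and $2b$ for updates of $u$. ∎

## 5 SYSTEM IMPLEMENTATION

An implementation must encode the vectors with few bits and keep the delays short. Fix a spanning tree rooted at the leader, with maximum degree $\Gamma$. Let $\rho_p$ be the depth of worker $p$, and let $\bar\rho$ and $\rho_{\max}$ be the mean and maximum depth.

**Encoding.** The delays below are $O(P)$, so $r=\Omega(1/(PT))$. Round the anchors, and each worker's summand of $G_m$, to a grid of spacing $\eta=c/(PT\sqrt d)$, where $c$ is a small constant. Then $\|z_m-x\|\le r$, and the total rounding error in $G_m$ is at most $1/300$.

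All iterates have norm at most $10T+1$, and $\|\nabla f(0)\|\le\sqrt{2T}$. Hence $\|\nabla f(z_m)\|\le14T$. Add the summands modulo $M=\eta\lceil56T/\eta\rceil$, and let the leader decode the total into $[-M/2,M/2)^d$.

If a coordinate wraps around, it was at distance at least $M/4$ from that of $\nabla f(z_m)$, and it ends at distance at most $3M/4$. Thus (3) holds. Each coordinate occupies a word of $w=O(\log(dPT))$ bits.

**Pipelining.** Color the tree edges properly with $\Gamma$ colors and serve the colors cyclically. Every edge then carries one word in each direction per *frame* of length $\Gamma\tau w$. A word is forwarded in the first frame after it arrives, so it has a fixed lag per hop of at most $\beta=\alpha+2\Gamma\tau w$. Set

$$
\bar\kappa=\alpha+2\Gamma\tau wd,\qquad b=\lceil\bar\kappa/h\rceil,\qquad t=9bh,
$$

and let round $k$ occupy the interval $[kt,(k+1)t]$. Each round contains at least $d$ complete frames.

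The leader streams $z_k$ during round $k$. Worker $p$ has it by time $(k+1)t+\beta\rho_p$, and has $X_{p,k}$ and $Y_{p,k}$ by time $(k+2)t+\beta\rho_p$.

The sum $G_m$ is streamed in the opposite direction so as to reach the leader during round $m-1$. Each worker adds its own word to those of its children and sends the result one lag before its parent does. Worker $p$ therefore needs its summand only by time $(m-1)t-\beta\rho_p$. For $p\ne1$ we can take

$$
a_p=3+\lceil2\beta\rho_p/t\rceil\le3+2\rho_p .
$$

If $n_j\ge j+1$ workers have depth at most $j$, then

$$
H\le3+2\sum_{j=0}^{\rho_{\max}}\frac1{n_j}=O(\log P).
$$

For balanced binary trees and for breadth-first trees of square grids, $H=O(1)$.

### 5.1 Bound of Wall-clock Time

**Theorem 2.** *Under Assumption 1 and $T\ge\sqrt B$, PGC-SGD finds an $\varepsilon$-stationary point with probability at least $3/4$ in time*

$$
O\left(Th\Big(\sqrt{H\min\{BH,1+\bar\kappa/h\}}+\frac{\sqrt B}P\Big)+\frac{\delta\Delta}{\varepsilon^2}(\bar\kappa+\beta\bar\rho)+\bar\kappa+\beta\rho_{\max}\right).
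$$

*On bounded-degree graphs and on the complete graph, this is at most (1) times a fixed power of $\log(dPT)$.*

*Proof.* Multiply the round bound of Theorem 1 by $t\le9(h+\bar\kappa)$. Use $t(1+\bar a)\le5t+2\beta\bar\rho$, the analogous bound for $a_{\max}$, and $\delta\le2L$.

For the second claim, note that $\bar\kappa\le2\Gamma w\kappa$ and $\beta\le3\Gamma w\alpha$. On a bounded-degree graph, take a breadth-first tree from a vertex of least mean distance, so that $\bar\rho\le\bar D$ and $\rho_{\max}\le D$. On the complete graph, take a balanced binary tree. ∎

## 6 OPTIMALITY

Let $\mathcal T^*$ be the infimum of the deadlines at which some algorithm returns an $\varepsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1.

We prove the lower bound for a stronger oracle. Each $\mathcal D_p$ is uniform on a finite list of losses. A call may select any loss on the worker's list, and it returns the value and all derivatives at the queried point.

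### 6.1 Hard Losses

Fix integers $J\ge3$ and $n\ge1$. Split $x$ into layers $x^{(0)},\dots,x^{(J)}$. Layers $1,\dots,J$ have dimension $\lfloor d/(2J)\rfloor$, and layer $0$ has the remaining dimension $d_0\ge d/2$. Put

$$
A_j=(3/2)^j,\qquad S_j=40(7/4)^j,\qquad y_j=x^{(j)}/A_j,
$$

$$
K_0=28000,\qquad U_0=10K_0,\qquad U_j=2U_{j-1}+10A_j .
$$

Take a complete binary tree with leaves at level $0$ and root at level $J$. An internal node $v$ has a left child $v0$ and a right child $v1$. Order the nodes so that each comes after its left subtree and before its right subtree. Draw the following vectors independently.

- An internal node $v$ at level $j$ gets a uniform unit vector $u_v$ in layer $j$.
- A leaf $\ell$ gets $Z_{\ell,1},\dots,Z_{\ell,n}\sim N(0,I/d_0)$ in layer $0$. We set $u_\ell=n^{-1/2}\sum_iZ_{\ell,i}$.

The draw is *regular* if $\|Z_{\ell,i}\|\le2$ and $\big|\|u_\ell\|^2-1\big|\le1/K_0$ for all $\ell$ and $i$. A point $x$ is *near* an internal node $v$ at level $j$ if $s_v:=\|y_j-u_v\|\le1/2$. It is near a leaf $\ell$ if $\|y_0-u_\ell\|\le1/5$.

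Fix six monotone $C^\infty$ functions, each constant on either side of its transition interval. We also require $\varphi'\le-3$ on $[0.2,2]$.

| Function | $\chi$ | $\psi_1$ | $\psi_0$ | $\nu$ | $\mu$ | $\varphi$ |
|---|---|---|---|---|---|---|
| Values | $1\to0$ | $1\to0$ | $0\to1$ | $0\to1$ | $0\to1$ | $10\to0$ |
| Transition | $[1.5,2]$ | $[0.2,0.3]$ | $[0.3,0.4]$ | $[0.4,0.5]$ | $[0.5,1]$ | $[0.1,3]$ |

For a leaf, with $\chi=\chi(\|y_0\|)$, define

$$
e_\ell=\|y_0\|^2-2\langle y_0,u_\ell\rangle+1+1/K_0,\qquad E_\ell=K_0\big(\chi e_\ell+10(1-\chi)\big).
$$

For an internal node at level $j$, with $s=s_v$, define

$$
\begin{aligned}
E_v={}&\psi_0(s)E_{v0}+\psi_1(s)E_{v1}+(1-\psi_1(s))U_{j-1}\\
&+A_j\Big[10-\varphi(s)\big(1-\nu(s)\,\mu(E_{v0}/S_j)\big)\Big].
\end{aligned}\tag{4}
$$

The layers act like the digits of a binary counter. The vector $u_v$ is invisible from afar until $E_{v0}$ is small. Moving $y_j$ to $u_v$ then replaces the left subproblem by the right one, which reuses the same lower layers.

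Let $\ell_j\in\{0,1\}$ be the branch taken towards $\ell$ at its level-$j$ ancestor $v_j$. Put $\omega_\ell=\prod_{j=1}^J\psi_{\ell_j}(s_{v_j})$. For $1\le i\le n$ and $c\ge0$, the objective and the losses are

$$
\Phi=E_{\rm root}+\sum_{j=0}^J\frac{\|x^{(j)}\|^2}{2A_j},\qquad
\Phi^{i,c}=\Phi+2K_0\chi\sum_\ell\omega_\ell\,\langle y_0,\,u_\ell-cZ_{\ell,i}\rangle. \tag{5}
$$

We call $i$ the *index* of the loss. A loss with $c=0$ has no index.

**Lemma 2.** *There is an absolute constant $C_0\geq 1$ such that, for every regular draw:*

*(a) $0\le E_v\le U_j\le C_02^j$ at level $j$, and hence $\Phi(0)-\inf\Phi\le C_02^J$;*

*(b) $\|\nabla^2\Phi\|\le C_0$;*

*(c) the gradient and the Hessian of $\Phi^{i,c}-\Phi$ have norm at most $C_0(1+c)$.*

*Proof.* (a) Regularity gives

$$
\|y_0-u_\ell\|^2\le e_\ell\le\|y_0-u_\ell\|^2+2/K_0. \tag{6}
$$

In particular $e_\ell\le10$ when $\|y_0\|\le2$, so $0\le E_\ell\le U_0$. Induction in (4) gives $0\le E_v\le U_j\le(U_0+30)2^j$.

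(b) The leaf Hessians are bounded by a constant. Suppose that $\Lambda\ge1$ bounds the Hessians at level $j-1$. A nonnegative function $E$ with this Hessian bound satisfies $\|\nabla E\|^2\le2\Lambda E$.

The functions of $s$ in (4) are constant for $s\le0.1$. As functions of $x^{(j)}$, they therefore have gradients $O(1/A_j)$ and Hessians $O(1/A_j^2)$. Moreover $\psi_0+\psi_1\le1$, and the derivatives of $\mu$ vanish unless $E_{v0}\le S_j$. The blocks of $\nabla^2E_v$ thus have norm at most

- $\Lambda+O(\Lambda A_j/S_j)$ within the lower layers;
- $O\big(\sqrt{\Lambda U_j}/A_j+\sqrt{\Lambda/S_j}\big)$ between layer $j$ and the lower layers;
- $O(U_j/A_j^2)$ within layer $j$.

So $\|\nabla^2E_v\|\le\Lambda(1+O(0.95^j))$, and the product of these factors converges. The quadratic term in (5) adds at most $1$.

(c) For every $s$, one of $\psi_0$ and $\psi_1$ vanishes with all its derivatives. Hence at every point at most one leaf contributes to the derivatives of the sum in (5). Since $\sum_j1/A_j<\infty$, the first two derivatives of $\omega_\ell$ are $O(1)$. Finally, $\chi$ has bounded support and $\|u_\ell-cZ_{\ell,i}\|\le2(1+c)$. ∎

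**Lemma 3.** *For a regular draw, every $x$ with $\|\nabla\Phi(x)\|\le1$ is near the root.*

*Proof.* We prove the following by induction on the level $j$ of $v$. If $\|\lambda\nabla E_v+(y_0,\dots,y_j)\|\le1$ for some $\lambda\ge1$, then $E_v\le30A_j-27$, and $s_v<0.2$ when $j\ge1$. The lemma is the case of the root with $\lambda=1$.

For a leaf, the vector in question is

$$
y_0+\lambda K_0\Big(\chi'\,(e_\ell-10)\frac{y_0}{\|y_0\|}+2\chi\,(y_0-u_\ell)\Big).
$$

If $\|y_0\|\ge1.5$, its radial component is at least $\|y_0\|>1$, because $\chi'(e_\ell-10)\ge0$. So $\|y_0\|<1.5$, and then $2K_0\|y_0-u_\ell\|\le2.5$. By (6), $E_\ell\le3$.

For an internal node, Lemma 2(a) and monotonicity give

$$
\partial E_v/\partial s\ge A_j|\varphi'(s)|(1-\nu\mu).
$$

Suppose that $s\ge0.2$. Take the inner product of layer $j$ of the vector with $(y_j-u_v)/s$. This yields

$$
s-1+|\varphi'(s)|(1-\nu\mu)\le1 .
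$$

Thus $s\le2$ and $|\varphi'(s)|\ge3$, which forces $\nu\mu>0$. In particular $s>0.4$, so $\psi_0=1$ and $\psi_1=0$. In the lower layers, $\nabla E_v$ is then $\nabla E_{v0}$ times a factor of at least one. By induction, $E_{v0}\le30A_{j-1}\le S_j/2$. So $\mu=0$, a contradiction.

Hence $s<0.2$, and $\nabla E_v=\nabla E_{v1}$ in the lower layers. By induction, $E_v\le30A_{j-1}-27+10A_j=30A_j-27$. ∎

We say that $x$ is *blocked at* a leaf $\ell$ if it is near neither $\ell$ nor any later node. This is an open condition.

**Lemma 4.** *There is a fixed set of at least $2^{J-2}$ leaves, called stages, that precede the root and have the following property. For each stage $\ell$ there are functions $\Phi^{i,c}_\ell$ that depend only on $Z_{\ell,i}$ and on the vectors drawn at nodes before $\ell$. For every regular draw, $\Phi^{i,c}=\Phi_\ell^{i,c}$ at all points blocked at $\ell$.*

*Proof.* Let

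$$
N_j(\ell)=1+\sum_{1\le k<j,\ \ell_k=0}2^{k-1}.
$$

Call $\ell$ a stage if $\ell_J=0$ and $K_0N_j(\ell)/25\ge S_j$ for all $1\le j\le J$. For a uniform leaf with $\ell_J=0$, the number $N_j$ is uniform on $\{1,\dots,2^{j-1}\}$. The fraction of such leaves that are not stages is therefore at most $\sum_{j\geq1}2000(7/8)^j/K_0=1/2$.

Let $x$ be blocked at a stage $\ell$, with ancestors $v_0=\ell,v_1,\dots,v_J$. By (6), $E_\ell\ge K_0/25$. If $\ell_j=1$, then (4) gives $E_{v_j}\ge E_{v_{j-1}}$. If $\ell_j=0$, then $v_j$ comes after $\ell$, so $s_{v_j}>1/2$ and $E_{v_j}\ge E_{v_{j-1}}+U_{j-1}$. Consequently $E_{v_{j-1}}\ge K_0N_j(\ell)/25\ge S_j$ for every $j$.

When $\ell_j=0$ we thus have $\nu=\mu=1$, and

$$
E_{v_j}=E_{v_{j-1}}+U_{j-1}+10A_j .
$$

When $\ell_j=1$, the function $E_{v_j}$ is $\psi_1(s_{v_j})E_{v_{j-1}}$ plus terms that involve only $v_j$ and its left subtree. All of these nodes precede $\ell$. Hence $E_{\rm root}$ equals $\omega_\ell E_\ell$ plus a function of earlier nodes, and $\omega_\ell=\prod_{j:\ell_j=1}\psi_1(s_{v_j})$ also involves only earlier nodes.

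In the sum in (5), later leaves have weight zero. In the weights of earlier leaves, every factor that involves a node after $\ell$ equals one. The term of $\ell$ itself replaces $u_\ell$ by $cZ_{\ell,i}$ in $\omega_\ell E_\ell$. The resulting formula defines $\Phi_\ell^{i,c}$ on all of $\mathbb R^d$. ∎

### 6.2 Time Spent in Each Stage

Fix an assignment of losses to workers. A call is *new* in a time window if it starts and ends within that window. A length $t$ is *safe* if one of the following conditions holds for all algorithms and all windows of length $t$.

- **(S1)** The new calls of all workers together use at most $n/2$ indices.
- **(S2)** The new calls of each worker use at most $n/2$ indices, and either $t<\alpha$ or $t\le\tau d/4$.
- **(S3)** For each worker, the losses stored within distance $t/\alpha$ of it have at most $n/2$ indices.

**Lemma 5.** *Fix a deterministic algorithm and its state at time $s$, including bits in transit and answers to calls started before $s$. Let $Z_1,\dots,Z_n\sim N(0,I/d_0)$ be independent, and let $u=n^{-1/2}\sum_iZ_i$. Suppose that from time $s$ on, the answer to a call with index $i$ depends on these vectors only through $Z_i$. If $t$ is safe, then the probability that some point queried or output during $[s,s+t]$ satisfies $\|y_0-u\|\le1/5$ is at most $P(t/h+2)2^{-d_0/2}$.*

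*Proof.* Consider a procedure that adaptively reads at most $n/2$ of the $Z_i$ and then names a point. Given what it has read, $u$ is Gaussian with covariance at least $I/(2d_0)$. The unit ball has volume at most $(2\pi e/d_0)^{d_0/2}$. Multiplying the maximum density by the volume, the point is within $1/5$ of $u$ with probability at most

$$
(2e/25)^{d_0/2}\le2^{-d_0}. \tag{7}
$$

Each worker names at most $t/h+2$ points in the window. Under (S1), such a procedure can simulate the whole system. Under (S3), it can compute the points of any one worker, since more distant workers cannot affect it in time.

Under (S2), a worker receives at most $d_0/2$ bits during the window that were sent after time $s$. For each fixed value of these bits, the worker is itself such a procedure. A union bound over workers, points and bit strings completes the proof. ∎

**Lemma 6.** *Let $t$ be safe, and let $d\ge CJ\log\big(2^JnP(2+t/h)\big)$ for a large absolute constant $C$. Then the draw is regular with probability at least $0.99$. For any algorithm with deadline at most $2^{J-3}t$, the probability that the draw is regular and the output $\hat x$ satisfies $\|\nabla\Phi(\hat x)\|\le1$ is at most $0.01$.*

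*Proof.* The first claim follows from Gaussian concentration and a union bound. For the second, fix the coins of the algorithm. For each stage $\ell$, let $\mathcal R_\ell$ be its run on the losses $\Phi^{i,c}_\ell$. Let $t_\ell$ be the first time at which this run starts a call near $\ell$, with $t_\ell=\infty$ if there is none. We exclude two kinds of events.

First, $\mathcal R_\ell$ is independent of the nodes after $\ell$. A fixed point is near a later leaf with probability at most $2^{-d_0}$, by (7). It is near a later internal node with probability at most $e^{-\Omega(d/J)}$, because $u_v$ must then lie in a fixed spherical cap of angle $30^\circ$. A run has at most $P(2^Jt/h+2)$ points. So with probability at least $0.995$, no run $\mathcal R_\ell$ queries or outputs a point near a node after $\ell$.

Second, let $\ell<\ell'$ be consecutive stages. Consider the hybrid run that answers calls started before $t_\ell$ from $\Phi_\ell^{i,c}$, and all other calls from $\Phi_{\ell'}^{i,c}$. Condition on the nodes before $\ell'$. This fixes $t_\ell$ and the state at that time, and leaves the $Z_{\ell',i}$ independent. By Lemma 5 and a union bound, with probability at least $0.995$ no hybrid run with finite $t_\ell$ starts a call near $\ell'$ during $[t_\ell,t_\ell+t]$.

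Suppose that the draw is regular and that neither kind of event occurs. All calls of $\mathcal R_\ell$ started before $t_\ell$ are blocked at $\ell$. By Lemma 4 and induction on time, the true run agrees with $\mathcal R_\ell$ up to $t_\ell$.

Those calls are also blocked at $\ell'$, so $\Phi_\ell^{i,c}$ and $\Phi_{\ell'}^{i,c}$ answer them identically. The hybrid run is therefore $\mathcal R_{\ell'}$, and $t_{\ell'}>t_\ell+t$ whenever $t_\ell$ is finite.

There are at least $2^{J-3}+1$ stages, so the deadline forces $t_\ell=\infty$ for some stage $\ell$. The true run then equals $\mathcal R_\ell$, whose output is not near the root. By Lemma 3, this output has gradient norm greater than one. ∎

### 6.3 Lower Bound on Wall-clock Time

For disjoint nonempty sets $I_1,I_2$ of workers, let $q(I_1,I_2)=\min\{|I_1|,|I_2|\}/P$. The next lemma is a version of the ball-growing argument of [21].

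**Lemma 7.** *There are sets $I_1,I_2$ with $q(I_1,I_2)\operatorname{dist}(I_1,I_2)=\Omega(\bar D/\log P)$.*

*Proof.* Let $S$ be the maximum of the left side. A bisection shows that $S\ge1/3$. Put $s=\lceil9S\rceil$.

Pick a remaining vertex. Take the least $k\ge0$ for which its ball of radius $(k+1)s$ has at most twice as many remaining vertices as its ball of radius $ks$; distances are always measured in the original graph. Then $k\le\log_2P$. Keep the remaining vertices of the inner ball as a cluster, remove the outer ball, and repeat.

The clusters contain at least $P/2$ vertices and are pairwise more than $s$ apart. If all had fewer than $P/4$ vertices, we could group them into two sets of at least $P/8$ vertices each. This would give $S\ge s/8>S$. So some cluster $I$ has at least $P/4$ vertices.

The fraction of vertices at distance at least $j\ge1$ from $I$ is then at most $4S/j$. The mean distance to the center of $I$ is therefore at most $s\log_2P+4S(1+\ln P)$, and $\bar D$ is at most twice this. ∎

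**Theorem 3.** *There is an absolute constant $C$ such that, if $T\ge C\sqrt B$ and $d\ge C\log T\cdot\log\big(PT(1+\kappa/h)\big)$, then on every connected network*

$$
\mathcal T^*=\Omega\left(Th\Big(\sqrt{\min\{B,1+\kappa/h\}}+\frac{\sqrt B}P\Big)+\frac{\delta\Delta}{\varepsilon^2}\Big(\kappa+\frac{\alpha\bar D}{\log P}\Big)+\kappa+\alpha D\right).
$$

*Every loss in the hard instances is $L$-smooth. The first term holds even when all workers store the same data set. If messages may have unlimited size, the bound holds with $\kappa=\alpha$.*

*Proof.* It suffices to prove each term separately. For the first two terms we use the stretched losses $R\,\Phi^{i,c}(x/R)$ for some $R\ge1$. Stretching preserves gradient norms and divides Hessians by $R$. Let $J$ be the largest integer with $RC_02^J\le T$. If $J\ge3$ and $t$ is safe, Lemma 6 gives

$$
\mathcal T^*=\Omega(Tt/R). \tag{8}
$$

Below, $n\le B\le T^2$ and $t/h\le B+P\kappa/h$, so the dimension condition of Lemma 6 holds.

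*Identical data.* Give every worker the $n$ losses $\Phi^{i,\sqrt n}$, whose average is $\Phi$, and take $R=3C_0\sqrt n$. By Lemma 2, each stretched loss is $1$-smooth. The variance is at most $4C_0^2n$, and it is zero if $n=1$. So every $n\le n_0=\max\{1,\lfloor B/(4C_0^2)\rfloor\}$ is admissible, and $T\ge C\sqrt B$ ensures $J\ge3$.

For $n=n_0$, the length $t=hn/(2P)$ satisfies (S1). Then (8) gives $\Omega(Th\sqrt B/P)$.

Next take $n=\min\{n_0,\lceil\kappa/h\rceil\}$ and $t=hn/12$. Then $t\le\max\{h,\alpha,\tau d\}/4$. If the maximum is $h$, there are no new calls and (S1) holds. Otherwise (S2) holds. Now (8) gives

$$
\mathcal T^*=\Omega(Th\sqrt n)=\Omega\Big(Th\sqrt{\min\{B,1+\kappa/h\}}\Big).
$$

*Start-up.* Let $n=2$ and fix disjoint nonempty sets $I_1,I_2$. Each worker gets a single loss, so the variance is zero. A worker $p\in I_i$ gets index $i$ and coefficient $c_p=P/(\sqrt2\,|I_i|)$. All other workers get $c_p=0$. The average of the vectors $c_pZ_i$ is $u$. By (S2) or (S3), the length

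$$
t=\tfrac14\max\{\alpha\operatorname{dist}(I_1,I_2),\ \tau d\} \tag{9}
$$

is safe.

Let $I_1,I_2$ be single workers at distance $D$, take $d_0=d$, and use the losses $\frac12\|x\|^2-5c_p\langle x,Z_i\rangle$. They differ by linear functions, so they are admissible for every $\delta$. The initial gap $25\|u\|^2/2$ is at most $T$ with probability at least $0.99$. A $1$-stationary point satisfies $\|x/5-u\|\le1/5$. Lemma 5, with $s=0$ and $y_0=x/5$, gives $\mathcal T^*=\Omega(\kappa+\alpha D)$.

*Different data.* Let $\delta>0$. Use the same assignment for general sets $I_1,I_2$, with $q=q(I_1,I_2)$, but give worker $p$ the loss $\Phi^{i,c_p}$. The average is again $\Phi$, and $c_p\le1/q$. With $R=6C_0/(q\delta)$, Lemma 2 shows that each loss is $1$-smooth and that $\nabla f_p-\nabla f$ is $\delta$-Lipschitz. If $J\ge3$, then (8) and (9) give

$$
\mathcal T^*=\Omega\big(q\delta T\,(\alpha\operatorname{dist}(I_1,I_2)+\tau d)\big).
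$$

If $J<3$, then $q\delta T=O(1)$, and the same estimate follows from the start-up bound. Apply it once to a bisection and once to the sets of Lemma 7.

The size of messages was used only in the case $t\le\tau d/4$ of (S2). Dropping that case, and the term $\tau d$ throughout, proves the last statement. ∎

### 6.4 Round Complexity and Discussions

In the intermittent model of [3], each worker makes $K$ calls per round, and then all workers exchange unlimited messages.

**Corollary 2.** *If $T\ge C\sqrt B$ and $d\ge C\log T\cdot\log(PTK)$ for a large absolute constant $C$, then the optimal number of rounds over all randomized algorithms is*

$$
\Theta\left(1+\frac{\delta\Delta}{\varepsilon^2}+\frac TK\Big(\sqrt{\min\{K,B\}}+\frac{\sqrt B}P\Big)\right).
$$

*Proof.* For the upper bound, apply Theorem 1 with $b=K$ and $a_p=3$ for $p\ne1$. Then $H\le4$, and one round of Algorithm 1 fits in nine rounds of the model. For the lower bound, apply Theorem 3 to the complete graph with unlimited messages and $\alpha=Kh$. One round of the model takes time $2Kh$ there. ∎

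For $K\le B$, the term $T/\sqrt K$ in the upper bound of [3] is therefore necessary. Formula (1) has three further consequences, each up to logarithmic factors and the start-up time.

First, with identical data and $1\ll P\le\sqrt B$, linear speedup is possible exactly when $\kappa/h\lesssim B/P^2$. Beyond this threshold the time grows as $\sqrt{h\kappa}$, until a single worker becomes optimal at $\kappa/h\approx B$.

Second, the topology is irrelevant while $\delta\alpha\bar D/L$ is below the other costs per step. On a ring with identical data, PGC-SGD pays the latency $\alpha P$ once, whereas a synchronous all-reduce pays it in every step.

Third, PGC-SGD sends dense vectors. No choice of sparsifier or of layer-wise compression ratios improves on it in the worst case, so larger gains must come from structure beyond Assumption 1.

## 7 CONCLUSION

We determined the optimal wall-clock time of distributed non-convex training with smooth losses, in terms of computation speed, latency, bandwidth, topology, noise and heterogeneity. Pipelined gradient correction attains this time, and no randomized algorithm or encoding can improve it by more than logarithmic factors. In the intermittent model the bounds match up to a constant.

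The constants in the lower bound are large, and we did not optimize them. It remains open to remove the logarithmic factors from the time bounds, and to find the optimal dependence on bandwidth in networks that must route through vertices of high degree.
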